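# Thresholding Density Ratios: Batch Reinforcement Learning at the Rate of In-Distribution Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised learner can be trusted only on the distribution it was trained on. Batch reinforcement learning (RL) must choose among policies that leave that distribution. Existing guarantees under partial coverage bridge this gap by assuming that the function class is also correct off the data, by solving minimax programs over it, or by estimating the density of the data and assuming that all policies have bounded densities. Liu, Swaminathan, Agarwal and Brunskill introduced the last approach, and left open whether one could threshold each policy's density ratio instead. We give an algorithm that does so. It calls a regression learner and a classifier as black boxes and uses each transition once. If these learners have in-distribution excess risk $\mathcal E(n)$ from $n$ examples, it competes with every policy of density ratio at most $C$, up to an error $\widetilde O(\sqrt{C\,\mathcal E(n)}/(1-\gamma)^3)$. It needs no density model, behavior policy or policy class, and no accuracy outside the data. We also show that the dependence on $C$ and $\mathcal E$ cannot be improved, and that accurate value regression together with the exact data density is not enough.

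## 1 Introduction

What must a function approximator do well for batch RL to succeed? Under all-policy concentrability the answer is simple. Fitted value iteration returns a good policy whenever each of its regressions has small error under the data distribution [2, 3]. Any learner can be used, and its rate of convergence carries over to the policy.

Real datasets cover only some policies. Liu et al. [1] showed that pessimism lets one compete with the covered ones. Their Marginalized Behavior Supported (MBS) algorithms estimate the data density $\mu$ and set the value to zero wherever the estimate is below a threshold $b$. All their learning errors are still measured under the data distribution. The price is a density estimate that is accurate in total variation, and a bound on the state-action density of every policy. The error grows with that bound divided by $b$. This ratio is typically exponential in the state dimension, and it can be infinite under deterministic dynamics.

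Their paper closes with a proposal: threshold the *density ratio* of the policy being evaluated. This would remove the bounded-density assumption, and it would always admit the behavior policy as a comparator. They identify the obstacle, which is that the filter then changes with the policy.

Later work has mostly taken other routes. Bonuses and version spaces [4–7] need a model that is correct where there are no data. Primal-dual methods [9–11] solve saddle-point or constrained programs over explicit classes. Clipped ratios have been estimated for a given policy, but optimizing them has required enumerating policies or assuming more coverage [12, 13]. To our knowledge, no known method turns arbitrary in-distribution learners into a policy that competes with all policies of bounded density ratio.

**Our contributions.** We give such a method, Ratio-Filtered $Q$ Iteration (RF-QI), and show that it preserves the learners' rate of convergence (Theorem 1 and Corollary 1). Three facts make this possible.

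1. *A policy's own filter has no net cost.* If flow is clipped softly while values are filtered sharply, the value withheld from the learner's own estimate pays for everything the filter takes from a covered comparator.
2. *Ratios need only be known up to a constant factor.* The classifier's excess risk therefore enters the bound linearly, while that of the regression enters through a square root.
3. *Only logarithmically many calls must be accurate.* For error $\varepsilon$, we make $O(\log\frac1\varepsilon)$ calls with excess risk of order $\varepsilon^2$, and $\widetilde O(1/\varepsilon)$ calls with excess risk of order $\varepsilon$. Every call can then receive fresh data, and the complexity of the iterates never matters.

The consequences include a root-$n$ bound with no policy class, the optimal exponent for Hölder-smooth problems, and the policy improvement guarantee anticipated in [1].

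## 2 Problem Setting

We consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, transition kernel $P$, discount $\gamma\in[0,1)$ and initial distribution $\rho$. Write $x=(s,a)$. Rewards lie in $[0,1-\gamma]$, so all values lie in $[0,1]$. Our bounds should be multiplied by $V_{\max}$ for comparison with [1]. The mean reward is $r(x)$, and for $V:\mathcal S\to[0,1]$ we set
$$PV(x)=\mathbb E[V(s')\mid x],\qquad \mathcal TV=r+\gamma PV\in[0,1].$$
A stationary policy $\pi$ has value $v^\pi$ and normalized discounted state-action occupancy $d^\pi$.

The batch consists of $n$ independent transitions $(x,r,s')$ with $x\sim\mu$, each accompanied by an independent draw $s_0\sim\rho$. The distribution $\mu$ is unknown and arbitrary.

For a measure $\sigma$, write $\sigma(g)=\int g\,d\sigma$, and let $\|\sigma\|$ be its total variation norm. The minimum of two measures is $\sigma\wedge\sigma'$. Positive and negative parts are $(\cdot)_\pm$. Functions of $s$ are also viewed as functions of $x$.

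**Definition 1 (Escape mass).** For $C\ge1$, let $\epsilon_C(\pi)=\|(d^\pi-C\mu)_+\|$.

Thus $\epsilon_C(\pi)=0$ exactly when $d^\pi\le C\mu$. Suppose, as in [1], that $d^\pi$ has density at most $Cb$ and puts mass at most $\epsilon$ where the density of $\mu$ is below $b$. Then $\epsilon_C(\pi)\le\epsilon$.

## 3 Challenges for Existing Algorithms

We first record what no algorithm can do.

**Proposition 1 (Lower bounds).** Fix any sample size $n$.

(a) Let $C\ge2$ and $0<\epsilon\le1/(4C)$. There is a family of MDPs with $\gamma=0$ and common, known $\mu,\rho,P$, such that each member has an optimal policy with $d^\pi\le C\mu$ and satisfies $\|r-\frac12\|_{2,\mu}^2\le\epsilon$. Every algorithm has expected suboptimality at least $\sqrt{C\epsilon}/4$ on some member.

(b) Let $\epsilon>0$. There is a family of MDPs with $\gamma=\frac12$ and common, known $\mu,\rho$, such that each member has an optimal policy with $d^\pi\le3\mu$. A known four-dimensional linear class approximates $\mathcal TV$, for every $V:\mathcal S\to[0,1]$, to squared $L_2(\mu)$ error $\epsilon$. Every algorithm has expected suboptimality at least $1/30$ on some member.

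Part (a) sets the target $\sqrt{C\mathcal E}$. Part (b) shows that the bounded-density assumption of [1] cannot simply be deleted, even when $\mu$ is known exactly. Something must be learned about where policies go.

Filtering by learned ratios raises three further difficulties.

*Greedy updates can cycle.* Take a bandit with two overestimated arms that never appear in the data. A filter that is correct for the policy playing the first arm may leave the second open, and conversely. Greedy improvement can alternate between them forever.

*The filter removes pairs that the comparator needs.* The set where the current ratio exceeds $K$ may carry a $C/K$ share of a comparator with ratio $C$. Treating this share as escape mass gives the error $C/K+\sqrt{K\mathcal E}$, which is of order $(C\mathcal E)^{1/3}$ at best.

*Black boxes need fresh data.* A learner promises nothing about a target that was built from its own training sample. Soft policy iteration with $\varepsilon^{-2}$ rounds, each using $\varepsilon^{-2}$ new transitions, would turn a root-$n$ learner into an $n^{-1/4}$ algorithm.

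## 4 The Ratio-Filtered Algorithm

Fix a threshold $C\ge1$ and let $K=8C$. The algorithm poses two kinds of supervised problem. Each turns one transition into one labeled example.

**Value problem** for a function $g(r,s')\in[0,1]$. The input is $x$, and the label is Bernoulli with mean $g(r,s')$.

**Ratio problem** for a weight function $w(x)\in[0,1]$ and a policy $\pi$. Toss a fair coin. On heads, output $x$ with label 0. On tails the label is 1, and the input is

- $(s',a')$ with $a'\sim\pi(\cdot\mid s')$, with probability $\gamma w(x)$;
- $(s_0,a')$ with $a'\sim\pi(\cdot\mid s_0)$, with probability $(1-\gamma)/K$;
- a blank symbol otherwise.

The Bayes odds in this problem are $1/K$ times a density ratio against $\mu$. The numerator of that ratio is the flow $Kw\mu$ advanced by one step of the occupancy recursion for $\pi$.

We use two learners, Reg and Cls, which return measurable $[0,1]$-valued predictors. They may use anything computed earlier, including $\pi$. Excess risk always means risk minus Bayes risk, under the distribution that generated the training examples.

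> **Algorithm 1: Ratio-Filtered $Q$ Iteration (RF-QI)**
>
> **Input:** $C$, an integer $T\ge2$, sample sizes $n_0,n_1$. Each call to Reg uses $n_0$ new transitions, and each call to Cls uses $n_1$.
>
> Set $N=\lceil\ln(KT)/(1-\gamma)\rceil$, $\eta=1/(2000N^2)$, $L=\lceil\log_8T\rceil$, and the *anchor* $U\equiv0$.
>
> **For** each of $L$ phases:
>
> 1. $\widehat Q\leftarrow$ Reg on the value problem for $r+\gamma U(s')$.
> 2. $V_0\leftarrow U$, $w_0\leftarrow0$, $\pi_1\leftarrow$ uniform.
> 3. **For** $t=1,\dots,T$:
>    - $q_t\leftarrow$ Cls on the ratio problem for $(w_{t-1},\pi_t)$.
>    - $w_t\leftarrow\min\{1,\,q_t/(1-q_t)\}$ and $\zeta_t\leftarrow\mathbf 1(q_t<1/3)$.
>    - $q_t^\pm\leftarrow$ Cls on the value problems for $(V_{t-1}-U)_\pm(s')$.
>    - $Q_t\leftarrow\widehat Q+\gamma(1+\eta)q_t^+-\gamma(1-\eta)q_t^-$, clipped to $[0,1]$, and $f_t\leftarrow\zeta_tQ_t$.
>    - $V_t(s)\leftarrow\eta^{-1}\ln\sum_a\pi_t(a\mid s)\,e^{\eta f_t(s,a)}$.
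>    - $\pi_{t+1}(a\mid s)\leftarrow\pi_t(a\mid s)\,e^{\eta(f_t(s,a)-V_t(s))}$.
> 4. $U\leftarrow\frac1T\sum_{t=0}^{T-1}V_t$.
>
> **Output:** $\widehat\pi$, drawn uniformly from $\pi_1,\dots,\pi_T$ of the last phase.

The backup $f_t=\zeta_tQ_t$ is the one from [1], with a filter that now closes where the estimated ratio reaches $4C$. The weights $w_t$ do not vanish there. They continue to carry flow, up to a ratio of $8C$. The factors $1\pm\eta$ make relative errors in $q_t^\pm$ one-sided.

The algorithm uses $L(n_0+3Tn_1)$ transitions. Evaluating an iterate at a state takes $O(LT|\mathcal A|)$ evaluations of earlier predictors. No optimization takes place outside the learners.

## 5 Analysis

The proofs are in the appendix.

### 5.1 Main results for RF-QI

Our only assumption names the learners' errors.

**Assumption 1 (In-distribution learning).** Given the past, each call that the algorithm makes with $m$ examples satisfies the following. For Reg, the expected excess square loss is at most $\mathcal E_{\rm sq}(m)$. For Cls, the expected excess logarithmic loss is at most $\mathcal E_{\log}(m)$.

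**Theorem 1 (Comparison with every covered policy).** Under Assumption 1, for every policy $\widetilde\pi$,
$$
v^{\widetilde\pi}-\mathbb E\,v^{\widehat\pi}\le\frac{\epsilon_C(\widetilde\pi)}{1-\gamma}+O\!\left(\frac{\sqrt{C\,\mathcal E_{\rm sq}(n_0)}}{1-\gamma}+\frac{\ln^2(8CT)}{(1-\gamma)^3}\Big(C\,\mathcal E_{\log}(n_1)+\frac{\ln(2|\mathcal A|)}T\Big)\right),
$$
where $O(\cdot)$ hides an absolute constant.

*Proof sketch.* Let $\omega_t$ be the occupancy of $\pi_t$ when all flow above $K\mu$ is discarded. Its reward is a lower bound on that of $\pi_t$. The filter withholds the value $\lambda_t=(1-\zeta_t)Q_t$, which costs a covered comparator at most $C\mu(\lambda_t)$. But the filter closes only where $\omega_t$ is at least about $3C\mu$, so the algorithm underestimates its own reward by at least $3C\mu(\lambda_t)$. One third of this surplus compensates for the comparator's loss.

The other two thirds control the errors of the cheap calls. Those errors, and the regret of the policy update, are proportional to the deviation $|V_t-U|$ along the learner's own flow. We bound that deviation by a duality gap of the anchor, and show that each phase contracts the gap. ∎

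The proof is pathwise, so the bound also holds with realized excess risks in place of their expectations (see (9)).

Below, $\widetilde O$ hides factors polynomial in $\ln(nC|\mathcal A|)$.

**Corollary 1 (The supervised rate is preserved).** Suppose $\mathcal E_{\rm sq},\mathcal E_{\log}\le\mathcal E$, where $m\mathcal E(m)$ is nondecreasing and at least 1. With $n$ transitions and suitable $T,n_0,n_1$, for every $\widetilde\pi$,
$$
v^{\widetilde\pi}-\mathbb E\,v^{\widehat\pi}\le\frac{\epsilon_C(\widetilde\pi)}{1-\gamma}+\widetilde O\!\left(\frac{\sqrt{C\,\mathcal E(n)}}{(1-\gamma)^3}\right).
$$

The escape term and the horizon dependence match Theorem 1 of [1]. The dependence on $C$ improves from linear to square root, and $C$ is now an actual density ratio.

The classifier may be slower than the regression. If $\mathcal E_{\rm sq}(m)=m^{-\theta}$ with $\theta\le1$, then $\mathcal E_{\log}(m)=m^{-\theta/(2-\theta)}$ already gives the rate $n^{-\theta/2}$, up to logarithms, with $T=\lceil n^{\theta/2}\rceil$.

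In Proposition 1(a), every problem given to Cls has a known Bayes predictor, so one may take $\mathcal E_{\log}=0$ and $\mathcal E_{\rm sq}=\epsilon$. The term $\sqrt{C\mathcal E_{\rm sq}}$ is therefore unavoidable. In Proposition 1(b) all value problems are easy, so some dependence on the ratio problems is unavoidable too.

**Corollary 2 (Safe policy improvement).** If $\mu=d^\beta$ for an unknown behavior policy $\beta$, then under the conditions of Corollary 1,
$$\mathbb E\,v^{\widehat\pi}\ge v^\beta-\widetilde O\big(\sqrt{C\,\mathcal E(n)}/(1-\gamma)^3\big).$$

This holds because $\epsilon_C(\beta)=0$ for every $C\ge1$. The corresponding result in [1] needs a finite state space and a threshold below the smallest positive mass of $\mu$.

### 5.2 Main results for specific function classes

Let $\mathcal F$ be a finite class of $[0,1]$-valued candidates for the value problems. Let $\mathcal G$ be a finite class of nonnegative functions. In a ratio problem for $\pi$, each $g\in\mathcal G$ gives the candidate whose odds are $\pi(a\mid s)g(s,a)$ and which predicts 1 on the blank symbol.

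**Corollary 3 (Misspecified finite classes).** Suppose each problem given to Reg has a candidate with excess risk at most $\epsilon_{\rm sq}$, and each problem given to Cls has one with excess risk at most $\epsilon_{\log}$. Then, with exponential weights as the learners,
$$
v^{\widetilde\pi}-\mathbb E\,v^{\widehat\pi}\le\frac{\epsilon_C(\widetilde\pi)}{1-\gamma}+\widetilde O\!\left(\frac{\sqrt{C\epsilon_{\rm sq}}}{1-\gamma}+\frac{C\epsilon_{\log}+\sqrt{C\ln(2|\mathcal F||\mathcal G|)/n}}{(1-\gamma)^3}\right).
$$

Both approximation errors are measured on the data, and no policy class appears. The dependence $\sqrt{C/n}$ is optimal already for tabular MDPs [22].

**Corollary 4 (Two standard models).** Let $d^{\widetilde\pi}\le C\mu$.

(a) *Block MDPs.* Let $\phi:\mathcal S\to\{1,\dots,Z\}$ belong to a known finite class $\Phi$, and let $O_z$ be an arbitrary unknown distribution on $\phi^{-1}(z)$. Suppose $r$ and $P$ depend on $s$ only through $\phi(s)$. Suppose also that $\rho$, each $P(\cdot\mid x)$ and each $\mu(\cdot,a)$ is a nonnegative combination of the $O_z$. Then
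$$v^{\widetilde\pi}-\mathbb E\,v^{\widehat\pi}\le\widetilde O\Big(\sqrt{C(Z|\mathcal A|+\ln|\Phi|)/n}\,\big/(1-\gamma)^3\Big).$$

(b) *Smooth MDPs.* Let $\mathcal S=[0,1]^d$ and $\alpha\in(0,1]$. Suppose that, for each action, the mean reward and the densities of $\rho$, $\mu$ and $P$ have $\alpha$-Hölder norm at most a known constant (in $(s,s')$ for $P$). Then $v^{\widetilde\pi}-\mathbb E\,v^{\widehat\pi}\le\widetilde O(n^{-\alpha/(2\alpha+d)})$, with all parameters other than $n$ treated as constants.

In (a), $\mu$ cannot in general be estimated in total variation at all. In (b), the density of $\mu$ may vanish, and the exponent is the optimal one for nonparametric regression [23].

## 6 Related Work

Jiang and Xie [24] survey batch RL under partial coverage. Pessimistic value iteration [4] needs uncertainty bonuses that are valid at every state-action pair. Version-space methods and their actor-critic variants [5–8] need the model, or the values of uncovered policies, to be realizable. The bounds for the soft actor-critic methods in [5, 7] also depend on the complexity of the policy iterates.

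Zhan et al. [9] allow approximation errors measured under the data distribution. They solve a regularized saddle-point problem, use a known or cloned behavior policy, and obtain the rate $n^{-1/6}$. Root-$n$ rates were later obtained for related programs under completeness-type conditions [10, 11]. These results concern specific optimization problems over explicit classes, and they do not accept an arbitrary learner.

The closest work is by Huang, Chen and Jiang [12], who introduced recursively clipped occupancies and estimated them by regression and density estimation. They select a policy by searching over a policy class. Huang and Jiang [13] run gradient ascent on a clipped return, and their global guarantee needs further coverage conditions. Our $\omega_t$ is a variant of their clipped occupancy. What we add is an algorithm that competes globally using only coverage of the comparator, with linear dependence on the classifier's excess risk and no loss of rate.

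Several ingredients come from earlier work. Recursive ratio estimation appears in [14] and, for policy evaluation without completeness, in [15]. Estimating a ratio by classification is standard [16]. Our policy update is that of dynamic policy programming [17]. Recentering at an anchor comes from variance-reduced value iteration [18]. That logarithmic loss gives relative accuracy has been exploited in [19, 20]. Giving the algorithm more capacity than the comparator is a resource augmentation argument, as in [21].

## 7 Discussion & Conclusion

Density ratios can be thresholded directly, and doing so reduces batch RL under partial coverage to ordinary supervised learning at the same rate.

Some limitations remain. Learnability of the ratio problems replaces the density assumptions of [1], but is not implied by them. The threshold $C$ is an input, the action set is finite, and the guarantee is an expectation that includes the random choice of iterate. We have not optimized the constants or the horizon dependence, and we report no experiments.

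## 8 Broader Impact

Held-out loss can be used to compare learners on each problem that RF-QI poses, which may make failures easier to diagnose. It does not reveal the Bayes risk, so it does not certify that a policy is safe to deploy.

---

## Appendix

Appendix A collects definitions and elementary facts. Appendix B analyzes the filter, and Appendix C proves Theorem 1. Appendices D and E prove the corollaries and Proposition 1. Measures are finite and nonnegative throughout.

## A Definition of Clipped Occupancies and Basic Tools

For a state-action measure $\omega$, let $\omega P$ be the next-state measure, and define the *inflow*
$$I\omega=(1-\gamma)\rho+\gamma\,\omega P.$$
For a state measure $\sigma$, let $\sigma\otimes\pi$ be the state-action measure obtained by drawing actions from $\pi$. Thus $d^\pi=Id^\pi\otimes\pi$.

**Lemma 1 (Clipped occupancy).** For $c\ge1$ and a policy $\pi$, the map $F(\omega)=c\mu\wedge(I\omega\otimes\pi)$ has a unique fixed point $\omega$. It satisfies $\omega\le d^\pi$ and
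$$\omega(r)\le(1-\gamma)v^\pi\le\omega(r)+\epsilon_c(\pi).$$
With $\nu=I\omega\otimes\pi\ge\omega$, every $V:\mathcal S\to[0,1]$ satisfies
$$\omega(r)=(1-\gamma)\rho(V)+\omega(\mathcal TV-V)-(\nu-\omega)(V).\tag{1}$$

*Proof.* The map $F$ is monotone and is a $\gamma$-contraction in total variation. Since $F(d^\pi)\le d^\pi$, its fixed point satisfies $\omega\le d^\pi$. Moreover,
$$\|d^\pi-\omega\|\le\frac{\|d^\pi-F(d^\pi)\|}{1-\gamma}=\frac{\epsilon_c(\pi)}{1-\gamma}.$$
The value bounds follow from $d^\pi(r)=(1-\gamma)v^\pi$ and $0\le r\le1-\gamma$. Identity (1) follows from $\nu(V)=(1-\gamma)\rho(V)+\gamma\,\omega(PV)$. ∎

For $\theta,\delta\ge0$, write $\sigma\approx_{\theta,\delta}\sigma'$ if both $(\sigma-e^\theta\sigma')_+$ and $(\sigma'-e^\theta\sigma)_+$ have mass at most $\delta$.

**Lemma 2.** Suppose $\sigma\approx_{\theta,\delta}\sigma'$.

(i) If $e^{-\alpha}\pi'\le\pi\le e^\alpha\pi'$, then $I\sigma\approx_{\theta,\gamma\delta}I\sigma'$ and $I\sigma\otimes\pi\approx_{\theta+\alpha,\gamma\delta}I\sigma'\otimes\pi'$.

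(ii) $K\mu\wedge\sigma\approx_{\theta,\delta}K\mu\wedge\sigma'$.

(iii) If $\sigma'\approx_{\theta',\delta'}\sigma''$, then $\sigma\approx_{\theta+\theta',\,e^{\theta'}\delta+e^\theta\delta'}\sigma''$.

*Proof.* Write $\sigma\le e^\theta\sigma'+\tau$ with $\|\tau\|\le\delta$. Then $I\sigma\le e^\theta I\sigma'+\gamma\tau P$ and $K\mu\wedge\sigma\le e^\theta(K\mu\wedge\sigma')+\tau$. With the symmetric inequalities, these give (i) and (ii). For (iii), substitute one domination into the other, in each direction. ∎

**Lemma 3.** For $u,v\ge0$ and $\theta\in(0,1]$,
$$|u-v|\le\theta\min(u,v)+\tfrac2\theta(\sqrt u-\sqrt v)^2.$$
For $p,q\in[0,1]$, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(p\|q)\ge h^2(p,q):=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

*Proof.* With $z=|\sqrt u-\sqrt v|$, we have $|u-v|=2z\sqrt{\min(u,v)}+z^2\le\theta\min(u,v)+(1+1/\theta)z^2$. By Jensen's inequality, $\mathrm{kl}\ge-2\ln(1-h^2/2)\ge h^2$. ∎

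## B Proofs for the Filter

From here through Lemma 8, fix one phase. A bar denotes the average over $t=1,\dots,T$. Let $e_t$ be the sum of the realized excess risks of the three calls to Cls in round $t$. Let $e_{\rm sq}=\|\widehat Q-\mathcal TU\|_{2,\mu}^2$.

Let $\omega_t$ be the clipped occupancy of $\pi_t$ with $c=K$, and put $I_t=I\omega_t$ and $\nu_t=I_t\otimes\pi_t$. All three have mass at most 1. The algorithm's counterparts are
$$\widehat\omega_t=Kw_t\mu,\qquad\widehat\nu_t=I\widehat\omega_{t-1}\otimes\pi_t.$$
Since $f_t,V_t\in[0,1]$, consecutive policies are within a factor $e^\eta$ of each other. Also $K\gamma^N\le1/T$ and $1/(1-\gamma)\le N$.

**Lemma 4 (Stability).** For $t\ge2$, $I_t\approx_{N\eta,1/T}I_{t-1}$.

*Proof.* Start from $\omega_t\approx_{0,1}\omega_{t-1}$. Both are fixed points, so $N$ applications of Lemma 2(i) and (ii) give $\omega_t\approx_{N\eta,\gamma^N}\omega_{t-1}$. Now apply $I$. ∎

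**Lemma 5 (Filter accuracy).** There are numbers $\delta_t\ge0$ with $\bar\delta=O(N^2C\bar e+N/T)$ such that:

(F1) $3C\mu(g)\le\omega_t(g)+\delta_t$ whenever $0\le g\le1-\zeta_t$;

(F2) $(\nu_t-\omega_t)(\zeta_t)\le\delta_t$.

*Proof.* **One round.** In the ratio problem of round $j$, negative examples have measure $\mu/2$ and nonblank positive examples have measure $\widehat\nu_j/(2K)$. Let $\tau_j=\mu+\widehat\nu_j/K$, and let $p$ be the density of $\widehat\nu_j/K$ with respect to $\tau_j$. This is the Bayes predictor. Writing $q=q_j$, Lemma 3 gives
$$\tau_j\big(h^2(p,q)\big)\le2e_j.\tag{2}$$
With respect to $K\tau_j$, the measure $K\mu\wedge\widehat\nu_j$ has density $\min(p,1-p)$, and $\widehat\omega_j$ has density $(1-p)w_j$. Since $w_j\le1$ and $(1-q)w_j=\min(q,1-q)$,
$$
\begin{aligned}
\Big|\sqrt{(1-p)w_j}-\sqrt{\min(p,1-p)}\Big|
&\le\big|\sqrt{1-p}-\sqrt{1-q}\big|+\Big|\sqrt{\min(q,1-q)}-\sqrt{\min(p,1-p)}\Big|\\
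&\le2h(p,q).
\end{aligned}
$$
Lemma 3 with $\theta=1/(8N)$ therefore yields
$$\widehat\omega_j\approx_{1/(8N),\,128NKe_j}K\mu\wedge\widehat\nu_j.\tag{3}$$

**Several rounds.** Fix $t$ and let $t_0=\max(0,t-N)$. If $t_0=0$ then $\widehat\omega_{t_0}\approx_{0,1}\omega_t$. Otherwise $\widehat\omega_{t_0}\approx_{0,K}\omega_t$.

For $t_0<j\le t$, the policies $\pi_j$ and $\pi_t$ are within a factor $e^{N\eta}$. So $\widehat\omega_{j-1}\approx_{\theta,\delta}\omega_t$ implies
$$\widehat\nu_j\approx_{\theta+N\eta,\gamma\delta}\nu_t,\qquad K\mu\wedge\widehat\nu_j\approx_{\theta+N\eta,\gamma\delta}\omega_t.$$
Combine this with (3) by Lemma 2(iii), and iterate over $j$. The first parameter never exceeds $N^2\eta+1/8\le1/4$. At each step the second is multiplied by $\gamma e^{1/(8N)}$ and increased by $O(NKe_j)$. Hence
$$\widehat\omega_t\approx_{1/4,\,\delta_t'}\omega_t,\qquad\widehat\nu_t\approx_{1/4,\,\delta_t'}\nu_t,\qquad\delta_t'=O\Big(\gamma^t+\frac1T+NK\sum_{t_0<j\le t}e_j\Big).$$

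**(F1).** Where $\zeta_t=0$ we have $w_t\ge1/2$. Thus $4C\mu(g)\le\widehat\omega_t(g)\le e^{1/4}\omega_t(g)+\delta_t'$. Now use $\frac34e^{1/4}\le1$.

**(F2).** Take $j=t$ and let $E=\{q<1/3,\ p>2/5\}$. On $E$, $h^2(p,q)$ exceeds a positive absolute constant, so $\widehat\nu_t(E)=O(Ke_t)$ by (2). On the rest of $\{\zeta_t=1\}$ we have $\widehat\nu_t\le\frac23K\mu$, and hence $e^{1/4}\widehat\nu_t\le K\mu$. Since $\nu_t-\omega_t=(\nu_t-K\mu)_+$,
$$(\nu_t-\omega_t)(\zeta_t)\le\delta_t'+e^{1/4}\widehat\nu_t(E)=:\delta_t.$$
Averaging over $t$ gives the bound on $\bar\delta$. ∎

## C Proofs for the $Q$ Iteration Guarantee

For $g\ge0$ define
$$\|g\|_*=\sup\{\sigma(g):\sigma\le C\mu,\ \|\sigma\|\le1\}.$$
This functional is monotone and sublinear. It is at most each of $C\mu(g)$, $\sqrt C\|g\|_{2,\mu}$ and $\|g\|_\infty$. Also $\omega_t(g)\le8\|g\|_*$.

Fix the comparator $\widetilde\pi$, and let $J^*$ be the reward $\omega(r)$ of its clipped occupancy with $c=C$. For $V:\mathcal S\to[0,1]$ put
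$$\Lambda(V)=\|(\mathcal TV-V)_+\|_*,\qquad\Psi(V)=(1-\gamma)\rho(V)+2\Lambda(V)-J^*.$$
By (1), $J^*\le(1-\gamma)\rho(V)+\Lambda(V)$ and $\omega_t(r)\le(1-\gamma)\rho(V)+8\Lambda(V)$. Writing $G_t=J^*-\omega_t(r)$, we get
$$0\le\Lambda(V)\le\Psi(V),\qquad-G_t\le7\Psi(V)\qquad\text{for every }V.\tag{4}$$
Define the error of the phase as
$$\varepsilon=\sqrt{Ce_{\rm sq}}+N^2\Big(C\bar e+\frac{\ln(2|\mathcal A|)}T\Big).$$

### C.1 Proofs for the backup step

Let $D_t=|V_t-U|$, so that $D_0=0$.

**Lemma 6 (Backup accuracy).** There are functions $\xi_t\ge0$ with $\|\xi_t\|_*\le\sqrt{Ce_{\rm sq}}+4Ce_t/\eta$ such that, pointwise,
$$-\xi_t\le Q_t-\mathcal TV_{t-1}\le3\eta\gamma\,PD_{t-1}+\xi_t.$$

*Proof.* Let $p^\pm=P(V_{t-1}-U)_\pm$ and $z^\pm=(\sqrt{p^\pm}-\sqrt{q_t^\pm})^2$. By Lemma 3, $\mu(z^++z^-)\le e_t$, and
$$p^+-\tfrac2\eta z^+\le(1+\eta)q_t^+\le(1+3\eta)p^++\tfrac4\eta z^+,$$
$$(1-2\eta)p^--\tfrac2\eta z^-\le(1-\eta)q_t^-\le p^-+\tfrac2\eta z^-.$$
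We have $\mathcal TV_{t-1}=\mathcal TU+\gamma(p^+-p^-)$ and $p^++p^-=PD_{t-1}$. So the claim holds before clipping, with $\xi_t=|\widehat Q-\mathcal TU|+\frac4\eta(z^++z^-)$. Clipping preserves it because $\mathcal TV_{t-1}\in[0,1]$. ∎

Set $a_t=\delta_t+8\|\xi_t\|_*+1/T$. Lemmas 5 and 6 give $\bar a=O(\varepsilon)$. Define also
$$\lambda_t=(1-\zeta_t)Q_t,\qquad W_t=\omega_t(\lambda_t),\qquad Y_t=\nu_t(|f_t-U|).$$
Jensen's inequality, and $e^{\eta y}\le1+\eta y+\eta^2|y|$ for $|y|\le1$, show that at every state
$$\mathbb E_{\pi_t}f_t\le V_t\le\mathbb E_{\pi_t}f_t+\eta\,\mathbb E_{\pi_t}|f_t-U|,\qquad D_t\le(1+\eta)\,\mathbb E_{\pi_t}|f_t-U|.\tag{5}$$

**Lemma 7 (Deviation from the anchor).** $\bar Y\le2N\big(\bar G+15\Psi(U)+\bar W+3\bar a\big)$.

*Proof.* Let $B_t=(\nu_t-\omega_t)(U)+\omega_t(|\mathcal TU-U|)\ge0$. By (1) and (4),
$$B_t=(1-\gamma)\rho(U)-\omega_t(r)+2\,\omega_t\big((\mathcal TU-U)_+\big)\le G_t+\Psi(U)+14\Lambda(U)\le G_t+15\Psi(U).$$
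For $u\in[0,1]$ define
$$Y_t(u)=\sup\{\sigma(|f_t-U|):\sigma\le\nu_t,\ \|\sigma\|\le u\},\qquad Y_0(u)=0.$$
Then $Y_t(1)=Y_t$ and $Y_t(u)\le u$.

Take such a $\sigma$, and split it into $\sigma'=\sigma\wedge\omega_t$ and $\sigma''=\sigma-\sigma'\le\nu_t-\omega_t$. Since $|f_t-U|\le U+\zeta_t$, (F2) gives
$$\sigma''(|f_t-U|)\le(\nu_t-\omega_t)(U)+\delta_t.$$
For $\sigma'$, use the decomposition
$$f_t-U=-\lambda_t+(\mathcal TU-U)+(Q_t-\mathcal TV_{t-1})+\gamma P(V_{t-1}-U).$$
By Lemma 6,
$$\sigma'(|f_t-U|)\le W_t+\omega_t(|\mathcal TU-U|)+\omega_t(\xi_t)+(1+3\eta)(\gamma\sigma'P)(D_{t-1}).$$
The last term vanishes for $t=1$. For $t\ge2$, the measure $\gamma\sigma'P$ is at most $I_t$ and has mass at most $\gamma u$. By Lemma 4, it is at most $e^{N\eta}I_{t-1}$ once a part of mass at most $1/T$ is removed. So (5) gives
$$(\gamma\sigma'P)(D_{t-1})\le(1+\eta)e^{N\eta}Y_{t-1}(\gamma u)+1/T.$$
Altogether,
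$$Y_t(u)\le B_t+W_t+2a_t+e^{5N\eta}Y_{t-1}(\gamma u).$$
Apply this $\min(t,N)$ times, starting from $u=1$. Since $e^{5N^2\eta}\le2$ and $\gamma^N\le1/T$,
$$Y_t\le2\sum_{\max(0,t-N)<j\le t}(B_j+W_j+2a_j)+\frac2T.$$
The summands are nonnegative, so averaging gives $\bar Y\le2N(\bar B+\bar W+3\bar a)$. ∎

### C.2 Proofs for the policy improvement step

Let $U^+=\frac1T\sum_{t=1}^TV_{t-1}$ be the next anchor, and let $\chi=12N^2\eta=0.006$.

**Lemma 8 (One phase).** $\Psi(U^+)+(1-\chi)\bar G\le\frac18\Psi(U)+O(\varepsilon)$.

*Proof.* **Step 1: the learner earns the value that the filter withholds.** By (5) and (F2),
$$I_t(V_t)\le\nu_t(f_t)+\eta Y_t\le\omega_t(Q_t)-W_t+\delta_t+\eta Y_t.$$
By Lemma 6 and $\gamma\,\omega_tP=I_t-(1-\gamma)\rho$,
$$\omega_t(Q_t)\le\omega_t(r)+I_t(V_{t-1})-(1-\gamma)\rho(V_{t-1})+3\eta I_t(D_{t-1})+\omega_t(\xi_t).$$
Put $Z_t=I_t(V_t-U)$ and $Z_0=Y_0=0$. Combining the two displays,
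$$(1-\gamma)\rho(V_{t-1})+W_t\le\omega_t(r)+\big[I_t(V_{t-1}-U)+3\eta I_t(D_{t-1})\big]-Z_t+\eta Y_t+a_t.$$
The bracket is zero for $t=1$. For $t\ge2$, apply Lemma 4 to the positive and negative parts of $V_{t-1}-U$, and then use (5). The bracket is at most
$$Z_{t-1}+\big(e^{N\eta}-1+3\eta e^{N\eta}\big)I_{t-1}(D_{t-1})+\frac3T\le Z_{t-1}+5N\eta Y_{t-1}+\frac3T.$$
Average over $t$. The $Z_t$ telescope and $|Z_T|\le1$, so
$$(1-\gamma)\rho(U^+)-J^*\le-\bar G-\bar W+6N\eta\bar Y+5\bar a.\tag{6}$$

**Step 2: the comparator loses at most a third of that value.** The policy update gives, at every $(s,a)$,
$$\sum_{t=1}^T\big(f_t(s,a)-V_t(s)\big)=\frac1\eta\ln\frac{\pi_{T+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{\ln|\mathcal A|}\eta.$$
Since $\mathcal T$ is affine, Lemma 6 gives $\mathcal TU^+\le\bar Q+\bar\xi=\bar f+\bar\lambda+\bar\xi$. Therefore
$$\mathcal TU^+-U^+\le\bar\lambda+\bar\xi+\frac1T+\frac{\ln|\mathcal A|}{\eta T}.$$
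By (F1), $\|\lambda_t\|_*\le C\mu(\lambda_t)\le(W_t+\delta_t)/3$. Hence
$$\Lambda(U^+)\le\bar W/3+O(\varepsilon).\tag{7}$$

**Step 3.** Add (6) to twice (7), and insert Lemma 7:
$$\Psi(U^+)\le-(1-\chi)\bar G-\big(\tfrac13-\chi\big)\bar W+15\chi\Psi(U)+O(\varepsilon).$$
The claim follows because $\bar W\ge0$, $\Psi(U)\ge0$ and $15\chi\le1/8$. ∎

### C.3 Proof of Theorem 1

Let $\Psi_\ell$ be the value of $\Psi$ at the anchor produced by phase $\ell$, with $\Psi_0=\Psi(0)\le2$. Let $\bar G_\ell$ and $\varepsilon_\ell$ be the quantities of phase $\ell$. Put $\Psi_{\min}=\inf_V\Psi(V)\ge0$ and $y_\ell=\Psi_\ell-8\Psi_{\min}$.

By (4), $-(1-\chi)\bar G_\ell\le7\Psi_{\min}$. Lemma 8 then gives
$$y_\ell\le\tfrac18y_{\ell-1}+O(\varepsilon_\ell).\tag{8}$$
For the last phase, use Lemma 8 with $\Psi_L\ge\Psi_{\min}$ instead:
$$(1-\chi)\bar G_L\le\tfrac18y_{L-1}+O(\varepsilon_L).$$
Unrolling (8) and using $8^{-L}\le1/T$ gives $\bar G_L\le O\big(\sum_\ell8^{\ell-L}\varepsilon_\ell\big)$. By Lemma 1, the policies of the last phase therefore satisfy
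$$v^{\widetilde\pi}-\frac1T\sum_{t=1}^Tv^{\pi_t}\le\frac{1}{1-\gamma}\Big[\epsilon_C(\widetilde\pi)+O\Big(\sum_{\ell=1}^L8^{\ell-L}\varepsilon_\ell\Big)\Big].\tag{9}$$
Finally, by Assumption 1 and Jensen's inequality,
$$\mathbb E\,\varepsilon_\ell\le\sqrt{C\,\mathcal E_{\rm sq}(n_0)}+N^2\big(3C\,\mathcal E_{\log}(n_1)+\ln(2|\mathcal A|)/T\big).$$
Since $N=O(\ln(8CT)/(1-\gamma))$, taking expectations in (9) proves the theorem. ∎

## D Proofs of the Corollaries

**Corollary 1.** Suboptimality is at most 1, and $C\mathcal E(n)\ge1/n$. We may therefore assume that $C\mathcal E(n)<1$ and that $n$ exceeds an absolute constant. Take
$$T=\big\lceil(C\mathcal E(n))^{-1/2}\big\rceil,\qquad n_0=\lfloor n/(2L)\rfloor,\qquad n_1=\lfloor n/(6LT)\rfloor.$$
Then $2\le T\le\sqrt n+1$, so $n_0,n_1\ge1$. Since $m\mathcal E(m)$ is nondecreasing, $\mathcal E(n_0)\le4L\mathcal E(n)$ and $\mathcal E(n_1)\le12LT\mathcal E(n)$. Substitute into Theorem 1. ∎

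**Corollary 3.** We use the standard aggregation bound [25]: for logarithmic loss, and for square loss on $[0,1]$, averaged exponential weights over $M$ candidates, trained on $m$ independent examples, has expected risk at most that of the best candidate plus $2\ln(M)/m$.

Given the past, the candidates for each call are fixed. So Assumption 1 holds with $\mathcal E_{\rm sq}=\epsilon_{\rm sq}+\mathcal E$ and $\mathcal E_{\log}=\epsilon_{\log}+\mathcal E$, where $\mathcal E(m)=2\ln(2|\mathcal F||\mathcal G|)/m$. Choose $T,n_0,n_1$ as above for this $\mathcal E$. ∎

**Corollary 4.** We first convert uniform covers of radius $\epsilon$ into candidates.

For a value problem with Bayes predictor $p$, suppose $\|p'-p\|_\infty\le\epsilon$ with $p'\in[0,1]$, and put $q=(p'+\epsilon)/(1+2\epsilon)$. Then $|q-p|\le2\epsilon$, and both $p/q$ and $(1-p)/(1-q)$ are at most $1+2\epsilon$. The excess square and logarithmic losses are thus at most $4\epsilon^2$ and $2\epsilon$.

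For a ratio problem, let $\sigma$ be a measure on $\mathcal S$ under which $I(Kw\mu)/K$ has density $u(s)$ and $\mu$ has density $y(s,a)$. Suppose $u\le u'\le u+3\epsilon$ and $y<y'\le y+3\epsilon$, and take $g=u'/y'$. The Bayes predictor is $p=\pi u/(\pi u+y)$, and the candidate is $q=\pi u'/(\pi u'+y')$. Both $p/q$ and $(1-p)/(1-q)$ are at most $(\pi u'+y')/(\pi u+y)$. The excess risk is therefore at most
$$\frac12\sum_a\int(\pi u+y)\ln\frac{\pi u'+y'}{\pi u+y}\,d\sigma\le3|\mathcal A|\,\|\sigma\|\,\epsilon.$$
Suitable $u',y'$ are obtained by adding $2\epsilon$ to elements of an $\epsilon$-cover. The candidates do not depend on $\sigma$, which need not be known.

(a) Take $\sigma=\sum_zO_z$. The functions $p,u,y$ above, where $p$ refers to the value problems, lie in $[0,1]$ and depend only on $(\phi(s),a)$. Grids with $\epsilon=1/(nZ|\mathcal A|)$ give $\epsilon_{\rm sq},\epsilon_{\log}=O(1/n)$ and $\ln(|\mathcal F||\mathcal G|)=O(\ln|\Phi|+Z|\mathcal A|\ln(2nZ|\mathcal A|))$. Apply Corollary 3, noting that the claim is trivial unless $C,Z\le n$.

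(b) Take $\sigma$ to be Lebesgue measure. Integrating the transition density against bounded functions shows that these functions have uniformly bounded $\alpha$-Hölder norms. A Hölder ball has an $\epsilon$-cover of log-size $O(\epsilon^{-d/\alpha})$ [26]. Corollary 3 gives $\widetilde O(\epsilon+\sqrt{\epsilon^{-d/\alpha}/n})$. Take $\epsilon=n^{-\alpha/(2\alpha+d)}$. ∎

## E Proof of Proposition 1

**(a)** Take $M\ge2n$ states with self-loops, and let $\rho$ be uniform. Under $\mu$ the state is uniform, and the action is 1 with probability $1/C$ and 0 otherwise. Action 0 pays $\frac12$. At state $s$, action 1 pays $\frac12+z_s\sqrt{C\epsilon}$, where $z_s\in\{-1,1\}$.

Then $\|r-\frac12\|_{2,\mu}^2=\epsilon$, and every policy satisfies $d^\pi\le C\mu$. Draw the signs independently and uniformly. At least half of the states are absent from the data. At each of them, any algorithm loses $\sqrt{C\epsilon}/2$ in expectation. This gives the bound.

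**(b)** We may assume that $\epsilon\le1/10$ is rational. Choose $M$ so that $\epsilon M$ is an integer and is at least $4n^2$. The states are an initial state $s_0$, the indices $1,\dots,M$, and an absorbing state with zero reward. There are two actions. Let $B$ be a set of $\epsilon M$ indices.

- At index $i$, either action pays $\frac12\mathbf 1(i\notin B)$ and leads to the absorbing state.
- At $s_0$, action 0 pays $\frac18$ and leads to the absorbing state.
- At $s_0$, action 1 pays 0. It leads to a uniform index in *world 0*, and to a uniform element of $B$ in *world 1*.

Under $\mu$, actions are uniform. Mass $1/3$ goes to each of $s_0$, the absorbing state, and the uniform distribution on indices. Any policy that acts uniformly outside $s_0$ satisfies $d^\pi\le3\mu$, and some such policy is optimal.

Outside $B$, every $\mathcal TV$ is constant on each of four known cells: the two pairs at $s_0$, the indices, and the absorbing state. Since $\mu$ gives $B$ mass $\epsilon/3$, the approximation claim follows.

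Now draw $B$ uniformly at random. Each transition contains at most one index. If all indices are erased, the data have the same law in both worlds. Given the erased data and $B$, the indices are independent, and each is uniform on a set of size at least $\epsilon M$. They are therefore all distinct except with probability $n^2/(2\epsilon M)\le1/8$. Conditioned on being distinct, and averaged over $B$, they form a uniformly random tuple of distinct indices, by symmetry. So the laws of the data in the two worlds are within total variation distance $1/4$.

Action 1 is better than action 0 by $(1-\epsilon)/4-1/8\ge1/10$ in world 0, and worse by $1/8$ in world 1. The two expected suboptimalities thus sum to at least $\frac1{10}\cdot\frac34$. One of them is at least $3/80>1/30$, and the same holds for some fixed $B$. ∎
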